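# A Nonempty Set of Proximal Stepsizes Admits a Linearly Decomposable Splitting Operator Exactly When It Is Summable

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ and $B$ be maximal monotone operators on a Hilbert space. Eckstein showed that the Lions-Mercier method for finding a zero of $A+B$ is the proximal point algorithm for an auxiliary operator, whose resolvent decomposes at the stepsize $r=1$. We determine how far the restriction to one stepsize can be removed when the auxiliary operator may act on several, or infinitely many, copies of the space. Decomposition here means exact evaluation by finitely many resolvents of $A$ and $B$ and by linear operations, with parameters and coefficients independent of $A$ and $B$. A nonempty set $R$ is the set of decomposable stepsizes of some such operator if and only if $\sum_{r\in R}r<\infty$. When $R$ has $m$ elements, the least possible number of copies is $\lfloor m/2\rfloor+1$. Our constructions use one resolvent of each operator per step, while our lower bounds allow any finite number. We also characterize the resolvent parameters that can accompany given stepsizes when each resolvent is used once. This yields a proximal point algorithm that converges weakly on every solvable problem while the resolvent parameter is switched arbitrarily within a prescribed finite set.

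## 1. *Introduction*

This report concerns the stepsize in the proximal point interpretation of splitting methods. Eckstein [8] constructed a maximal monotone operator $S_{\lambda,A,B}$ whose zeroes yield those of $A+B$. He proved that $(I+rS_{\lambda,A,B})^{-1}$, at $r=1$, is the Lions-Mercier, or Douglas-Rachford, map [12]; see also [9]. The proximal point algorithm [17] allows $r$ to vary, but the decomposition seemed to be lost at every other value, as Spingarn [19] had noticed for partial inverses. Eckstein left open whether other operators of a similar kind might be useful, and asked whether $\lambda$ could vary.

The interpretation has since been extended to many methods by means of degenerate preconditioners [5]. Broad classes of splitting maps, and the memory they need, have been characterized in [18], [15], [16] and [1]. These results describe one iteration map at a time, and so do not supply a single operator that decomposes at several stepsizes. The methods of [14] and [2] vary $\lambda$, but this changes the underlying operator, and their convergence theorems require the parameters to converge. Projective splitting [10] permits freely varying parameters by a different mechanism, in which coefficients are computed from inner products of the iterates.

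We work in the linear model of computation of Ryu [18], made precise in section 2, and establish three results that appear to be new.

* The nonempty sets of stepsizes at which a splitting operator can decompose are exactly the summable sets (Proposition 7).
* With $d$ copies of the space, any $2d-1$ stepsizes can be prescribed, and $2d$ are never possible (Propositions 3, 4 and 6). The theorem of [8] is the existence statement for $d=1$.
* Distinct stepsizes $r_1,\dots,r_m$ can be implemented with one resolvent of $\lambda_jB$ and one of $\mu_jA$ at stepsize $r_j$ if and only if two explicit matrices are positive definite (Proposition 8).

The constructions borrow from linear systems theory. We use the triangular model of Livšic [13] and positive-real interpolation of Nevanlinna-Pick type [21]. Passive linear systems have previously been used to design optimization methods, for example in [4].

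## 2. *Foundations*

Hilbert spaces are real unless stated otherwise. As in [8], operators are identified with their graphs, and $J_{r,T}=(I+rT)^{-1}$. Parts (a) and (b) of the following lemma may be found in [3, Chapters 21 and 23], and part (c) in [17].

**Lemma 1.** (a) Let $r>0$. A monotone operator $T$ is maximal if and only if $I+rT$ is onto. In that case $J_{r,T}$ is single-valued and $2J_{r,T}-I$ is nonexpansive.

If $T$ is maximal monotone and has a zero, then also:

(b) $J_{r,T}z$ converges strongly to the projection of $z$ onto $\operatorname{zer}T$ as $r\to\infty$.

(c) If $\inf r_k>0$, the iterates $z^{k+1}=J_{r_k,T}z^k$ converge weakly to a zero of $T$.

A holomorphic function on $\{\operatorname{Re}r>0\}$ is of *bounded type* if it is a quotient of bounded holomorphic functions. These functions form a ring. It contains every holomorphic $h$ with $\operatorname{Re}h\ge0$, because $h/(1+h)$ and $1/(1+h)$ are bounded. The Blaschke condition [7], applied to the numerator, gives:

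**Lemma 2.** The positive real zeroes of a function of bounded type that is not identically zero satisfy $\sum r/(1+r^2)<\infty$.

We now describe the model of computation. Fix a nonzero Hilbert space $E$. Our auxiliary operators act on the Hilbert tensor product $E\otimes\mathcal H$, which consists of $\dim E$ copies of $\mathcal H$. For $p\in E$ and $u\in\mathcal H$ we write $pu$ for $p\otimes u$, and $p^*:E\otimes\mathcal H\to\mathcal H$ for the adjoint of $u\mapsto pu$. A bounded linear map $C$ on $E$ acts as $C\otimes I$, which is monotone if $C$ is.

A *procedure* takes an input $\zeta\in E\otimes\mathcal H$, makes finitely many *calls*

$$x_i=J_{\gamma_i,T_i}\Big(\ell_i^*\zeta+\sum_{j<i}t_{ij}x_j\Big),\qquad i=1,\dots,n,$$

and returns $F\zeta+\sum_ie_ix_i$. Here each $T_i$ is one of the symbols $A,B$, and $\gamma_i>0$, $\ell_i\in E$, $t_{ij}\in\mathbb R$. The map $F:E\to E'$ is bounded and linear and $e_i\in E'$, where $E'$ is $E$ or $\mathbb R$. None of these data may depend on $\mathcal H$, $A$, $B$ or $\zeta$. A composition of procedures is a procedure. A procedure is *frugal* if it makes exactly one call to each of $A$ and $B$.

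A *splitting operator over $E$* assigns to each pair of maximal monotone operators $A,B$, on any $\mathcal H$, a maximal monotone operator $S=S_{A,B}$ on $E\otimes\mathcal H$, subject to two requirements:

1. $S$ has a zero whenever $A+B$ does.
2. Some procedure $\Pi$, the *readout*, maps every zero of $S$ to a zero of $A+B$.

A stepsize $r>0$ is *(linearly) decomposable* if some procedure computes $J_{r,S}$ for all $\mathcal H,A,B$. The procedure, including its number of calls, may depend on $r$. We write $R(S)$ for the set of decomposable stepsizes.

Most of our negative results use the *test problems*

$$\mathcal H=\mathbb C,\qquad Ax=\alpha x-1,\qquad Bx=\beta x,\qquad \alpha,\beta\in\Omega,$$

where $\mathbb C$ is regarded as the Euclidean plane and $\Omega$ is the closed right half-plane. These operators are maximal monotone, with

$$J_{\gamma,A}\xi=\frac{\xi+\gamma}{1+\gamma\alpha},\qquad J_{\gamma,B}\xi=\frac{\xi}{1+\gamma\beta}.\tag{1}$$

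Call a function on $\Omega^2$ *separated* if it has the form $P(\alpha,\beta)/(Q_1(\alpha)Q_2(\beta))$, where $P,Q_1,Q_2$ are complex polynomials and $Q_1,Q_2$ have no zeroes in $\Omega$. Separated functions form a ring, so (1) and induction on the calls give:

**Lemma 3.** On the test problems, a procedure is a complex affine map of its input. For a fixed input, each coordinate of its output is a separated function of $(\alpha,\beta)$.

We shall also use a consequence of unique factorization: every divisor of a nonzero polynomial of the form $Q_1(\alpha)Q_2(\beta)$ again has that form.

## 3. *A Family of Splitting Operators*

Choose nonzero $p,q\in E$ and a bounded monotone linear map $C$ on $E$. Define

$$S=\{\,(pv+qb+Cw,\ w)\mid (u,b)\in B,\ (v,a)\in A,\ q^*w=u-v,\ p^*w=a+b\,\}.\tag{2}$$

If $E=\mathbb R$ with inner product $st/\lambda$, and $p=1$, $q=\lambda$, $C=0$, this is precisely $S_{\lambda,A,B}$. More generally, when $C=0$ it is a parallel composition of the usual primal-dual operator, of the kind used in [5]. The additional stepsizes will come from the term $Cw$.

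**Proposition 1.** The operator (2) is monotone, and

$$\operatorname{zer}S=\{\,pu+qb\mid b\in Bu,\ -b\in Au\,\}.$$

*Proof.* Let $\Delta$ denote differences between two elements $(z,w)$ of $S$ and between their associated variables. Then

$$\begin{aligned}\langle\Delta z,\Delta w\rangle&=\langle\Delta v,\Delta a+\Delta b\rangle+\langle\Delta b,\Delta u-\Delta v\rangle+\langle C\Delta w,\Delta w\rangle\\&=\langle\Delta v,\Delta a\rangle+\langle\Delta u,\Delta b\rangle+\langle C\Delta w,\Delta w\rangle\ \ge\ 0 .\end{aligned}$$

The second statement follows on setting $w=0$ in (2). ■

## 4. *Computing the Resolvent*

For $r>0$, put $M=(rI+C)^{-1}$ and

$$f(r)=\langle q,Mp\rangle,\quad g(r)=\langle p,Mq\rangle,\quad \lambda(r)=\langle q,Mq\rangle,\quad \mu(r)=\langle p,Mp\rangle^{-1}.$$

The last two numbers are positive, since $\langle y,My\rangle\ge r\|My\|^2$. For an element $(z,w)$ of (2), the equation $z+rw=\zeta$ says that

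$$w=M(\zeta-pv-qb).\tag{3}$$

Substituting (3) into the constraints of (2), we see that evaluating $J_{r,S}\zeta$ is equivalent to finding $(u,b)\in B$ and $(v,a)\in A$ with

$$\begin{aligned}u+\lambda(r)\,b&=q^*M\zeta+(1-f(r))\,v,\\ \mu(r)^{-1}v+a&=p^*M\zeta-(1+g(r))\,b.\end{aligned}\tag{4}$$

The value of the resolvent is then $\zeta-rw$.

**Proposition 2.** Suppose that $(1-f)(1+g)$ has a positive zero. Then (2) is a splitting operator, and

$$R(S)=\{\,r>0\mid f(r)=1\ \text{ or }\ g(r)=-1\,\}.$$

For each such $r$, a frugal procedure computes $J_{r,S}$ from $J_{\lambda(r),B}$ and $J_{\mu(r),A}$.

*Proof.* If $f(r)=1$, the first equation of (4) determines $(u,b)$ uniquely, by one call to $J_{\lambda(r),B}$. The second then determines $(v,a)$, by one call to $J_{\mu(r),A}$. If $g(r)=-1$, the same holds in the opposite order. In either case we have a frugal procedure and $I+rS$ is onto, so $S$ is maximal.

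If $\zeta=pu+qb$ is a zero as in Proposition 1, then $(u,b)$ and $(v,a)=(u,-b)$ solve (4). Returning the value of the call to $B$ therefore defines a readout, and $S$ is a splitting operator.

Now take any $r$ with $\kappa=(1-f(r))(1+g(r))\ne0$. For the test problems and $\zeta=0$, elimination in (4) gives

$$D\cdot(u-v)=-f(r)-\lambda(r)\beta,\qquad\text{where } D=(\alpha+\mu(r)^{-1})(1+\lambda(r)\beta)+\kappa\beta .$$

If $r$ were decomposable, $u-v=-q^*(J_{r,S}0)/r$ would be separated. Then $D$ would divide a nonzero product of polynomials in one variable, and so would itself be such a product. This is impossible, because the $2\times2$ matrix of coefficients of $\alpha^i\beta^j$ in $D$ has determinant $-\kappa\neq0$. ■

When $C=0$ we have $f=g=\langle p,q\rangle/r$, so this criterion gives at most one stepsize. For $S_{\lambda,A,B}$ it gives $r=1$, where (4) becomes the Lions-Mercier step. Thus we recover the main result of [8], and confirm that its operator has no other decomposable stepsize.

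## 5. *Prescribing the Stepsizes*

**Proposition 3.** Let $R\subset(0,\infty)$ be nonempty with $\sum_{r\in R}r<\infty$, and let $\lambda>0$. There is a splitting operator of the form (2) over $\ell^2(R)$ with $R(S)=R$, and with $\lambda(r)=\mu(r)=\lambda$ for all $r\in R$.

*Proof.* Enumerate $R$ as $r_1,r_2,\dots$. Summability means that $h=(\sqrt{r_j})$ belongs to $E=\ell^2(R)$. Set

$$p=\lambda^{-1/2}h,\qquad q=\lambda^{1/2}h,\qquad C_{ij}=\operatorname{sgn}(i-j)\,h_ih_j .$$

The map $C$ is Hilbert-Schmidt and skew, hence bounded and monotone. We have $f=g=\langle h,Mh\rangle>0$, $\lambda(r)=\lambda f(r)$ and $\mu(r)=\lambda/f(r)$. By Proposition 2, it suffices to show that $f(r)=1$ exactly when $r\in R$.

The matrix $K=hh^*-C$ is upper triangular with diagonal $(r_j)$. It leaves the span of the first $j$ unit vectors invariant, and so has an eigenvector $x$ with eigenvalue $r_j$. At $r=r_j$ this reads $x=\langle h,x\rangle Mh$. Hence $\langle h,x\rangle\ne0$, and taking the inner product with $h$ gives $f(r_j)=1$.

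Conversely, if $f(r)=1$, then $y=M^*h\ne0$ satisfies $K^*y=ry$. Let $y_j$ be its first nonzero coordinate. Since $K^*$ is lower triangular, $r=r_j$. ■

This construction always calls $B$ first. Using both orders nearly halves the number of copies.

**Proposition 4.** Let $R\subset(0,\infty)$ be nonempty with at most $2d-1$ elements. There is a splitting operator of the form (2) with $\dim E=d$ and $R(S)=R$.

*Proof.* Proposition 3 covers $d=1$, so let $d\ge2$. List $R$ as $r_1,\dots,r_{2d-1}$, with repetitions if necessary. For $\varepsilon>0$, put $c_i=1+i\varepsilon$ for $i=1,\dots,d$, and $t=2\sum c_i+\sum r_j$. Define the monic polynomials of degree $d$

$$D(r)=\prod_i(r+c_i),\qquad P_1(r)=\prod_{j\le d}(r-r_j),\qquad P_2(r)=(r+t)\prod_{j>d}(r-r_j).$$

Partial fractions give

$$1-\frac{P_1}{D}=\sum_i\frac{x_i}{r+c_i},\qquad \frac{P_2}{D}-1=\sum_i\frac{y_i}{r+c_i},$$

where $x_i=-P_1(-c_i)/D'(-c_i)$ and $y_i=P_2(-c_i)/D'(-c_i)$. Comparing coefficients of $r^{d-1}$ in the numerators, and using the choice of $t$, we find

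$$\sum x_i=\sum y_i=\sigma,\qquad\text{where }\sigma=\sum c_i+\sum_{j\le d}r_j .$$

Let $\mathbf 1=(1,\dots,1)$. The vectors $\hat x=x-(\sigma/d)\mathbf 1$ and $\hat y=y-(\sigma/d)\mathbf 1$ are then orthogonal to $\mathbf 1$.

We have $D'(-c_i)=\varepsilon^{d-1}/\eta_i$, where $\eta_i=\prod_{k\ne i}(k-i)^{-1}$. As $\varepsilon\to0$, the numbers $-P_1(-c_i)$ and $P_2(-c_i)$ have nonzero limits that do not depend on $i$. Both limits have sign $(-1)^{d-1}$, because $t>2d$. Since $\sigma$ stays bounded, $\varepsilon^{d-1}\hat x$ and $\varepsilon^{d-1}\hat y$ tend to nonzero multiples of $\eta$, the first being $\kappa$ times the second for some $\kappa>0$. Hence the secant update

$$\Gamma=I-\frac{\hat y\hat y^{\mathsf T}}{\hat y^{\mathsf T}\hat y}+\frac{\hat x\hat x^{\mathsf T}}{\hat x^{\mathsf T}\hat y}$$

is defined for small $\varepsilon$, and tends to the positive definite matrix $I+(\kappa-1)\eta\eta^{\mathsf T}/\eta^{\mathsf T}\eta$. It satisfies $\Gamma\mathbf 1=\mathbf 1$ and $\Gamma y=x$.

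Let $C=\operatorname{diag}(c_i)$. Since $C\to I$, we may fix $\varepsilon$ so that $\Gamma$ and $\Gamma C+C\Gamma$ are both positive definite. Give $E=\mathbb R^d$ the inner product defined by $\Gamma$, for which $C$ is monotone, and take $p=\mathbf 1$, $q=y$. Then $f=x^{\mathsf T}M\mathbf 1$ and $g=\mathbf 1^{\mathsf T}My$, so

$$(1-f)(1+g)=P_1P_2/D^2 .$$

The positive zeroes of this function form the set $R$, and Proposition 2 applies. ■

For example, the stepsizes $1,2,3$ are obtained on two copies of $\mathcal H$ from

$$\Gamma=\frac1{47}\begin{pmatrix}28&19\\19&28\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad p=\begin{pmatrix}1\\1\end{pmatrix},\qquad q=\begin{pmatrix}-44\\50\end{pmatrix}.$$

Here $\Gamma q=(-6,12)^{\mathsf T}$, and one checks that $f(1)=f(2)=1$ and $g(3)=-1$.

## 6. *The Limits of Decomposition*

We now let $S$ be any splitting operator with $R(S)\ne\emptyset$, not necessarily of the form (2). Multiplying $S$ by a positive constant only rescales $R(S)$, so we may assume that $1\in R(S)$. Write $G=J_{1,S}$. For the test problems, define

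$$\phi_r(\alpha,\beta)=\Pi(J_{r,S}0).$$

We will show that when $\phi_r$ is separated, all matrices of its values have rank bounded independently of $r$. The exact solution $1/(\alpha+\beta)$ has no such bound.

**Lemma 4.** The set $R'=\{r>0\mid\phi_r\text{ is separated}\}$ is summable.

*Proof.* Let the procedure for $G$ make the calls $x_1,\dots,x_N$ and return $F\zeta+\sum_{i\le N}e_ix_i$. Number the calls of $\Pi$ as $x_{N+1},\dots,x_n$. When $A=B=\{0\}\times\mathbb C$, every call returns $0$ and $G=F$. Therefore $V=2F-I$ has norm at most $1$ on the complex Hilbert space $E\otimes\mathbb C$.

For $\operatorname{Re}r>0$, put $\theta=1-1/r$ and $\omega=(r-1)/(r+1)$. Then $|\omega|<1$, and

$$W_r=(I-\theta F)^{-1}=\frac{2r}{r+1}(I-\omega V)^{-1}$$

exists and is holomorphic in $r$. The Hermitian inner product of $(I-\omega V)^{-1}y$ with $y$ has nonnegative real part for every $y$. By polarization, $r\mapsto\ell^*W_re$ is of bounded type for all $\ell,e\in E$.

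Now let $r$ be real and consider a test problem. The point $z=J_{r,S}0$ is the unique solution of $(z,-z/r)\in S$, that is, of $z=G(\theta z)$. By (1), this equation and the evaluation of $\Pi z$ together amount to

$$z=\sum_{j\le N}W_re_jx_j,\qquad (1+\gamma_i\tau_i)x_i=\gamma_i\chi_i+\theta_i\ell_i^*z+\sum_{j<i}t_{ij}x_j\quad(i\le n).$$

Here $(\tau_i,\chi_i)$ is $(\alpha,1)$ for a call to $A$ and $(\beta,0)$ for a call to $B$. Also $\theta_i=\theta$ for $i\le N$, $\theta_i=1$ for $i>N$, and $t_{ij}=0$ for $j\le N<i$.

Eliminating $z$ leaves a square linear system for $x\in\mathbb C^n$. It has exactly one solution, since $z$ is unique and determines the calls. Cramer's rule gives

$$\phi_r=P_r/Q_r,$$

where $P_r,Q_r$ are polynomials in $(\alpha,\beta)$ of degree at most $n$, and $Q_r$ has no zero on $\Omega^2$. Their coefficients are fixed polynomials in $\theta$ and finitely many functions $\ell^*W_re$. They therefore extend to functions of $r$ of bounded type.

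Set

$$\Phi(r)=\det\big[\phi_r(i,j)\big]_{i,j=1}^{n+2}.$$

Suppose $r\in R'$, and write $\phi_r$ in lowest terms. Its denominator has the form $Q_1(\alpha)Q_2(\beta)$, and its numerator has degree at most $n$. Collecting powers of $\alpha$ expresses $\phi_r$ as a sum of $n+1$ products of a function of $\alpha$ and a function of $\beta$. Hence $\Phi(r)=0$.

On the other hand, Lemma 1(b) and the continuity of $\Pi$ give $\phi_r(i,j)\to1/(i+j)$ as $r\to\infty$. The matrix $[1/(i+j)]$ is the Gram matrix of the independent functions $t\mapsto e^{-jt}$ in $L^2(0,\infty)$, so it is nonsingular. Thus $\Phi(r)\ne0$ for all large $r$, and $R'$ is bounded.

Finally, $\Phi(r)\prod_{i,j}Q_r(i,j)$ extends to a function of bounded type that vanishes on $R'$, but not identically. Lemma 2 gives $\sum_{r\in R'}r/(1+r^2)<\infty$. Since $R'$ is bounded, it is summable. ■

**Proposition 5.** For every splitting operator, $\sum_{r\in R(S)}r<\infty$.

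*Proof.* Apply Lemma 3 to the composition of $\Pi$ with the procedure for $J_{r,S}$. This gives $R(S)\subseteq R'$. ■

**Proposition 6.** If $\dim E=d<\infty$, then $R(S)$ has at most $2d-1$ elements.

*Proof.* On the test problems, $G\xi=L\xi+G0$, where $L$ is a $d\times d$ matrix, and $L$ and $G0$ have separated entries. Put

$$N_r=L+r(I-L),\qquad \Delta_r(\alpha,\beta)=\det N_r,\qquad \delta(\alpha,\beta)=\det(I-L).$$

As a polynomial in $r$, $\Delta_r$ has degree at most $d$, and the coefficient of $r^d$ is $\delta$. It is the product of the factors $\kappa+r(1-\kappa)$ over the eigenvalues $\kappa$ of $L$. Since $|2\kappa-1|\le1$, all its roots have nonpositive real part.

Let $r\in R(S)$, and let $L_r$ be the linear part of $J_{r,S}$. From $(G\xi,\xi-G\xi)\in S$ we obtain $J_{r,S}(G\xi+r(\xi-G\xi))=G\xi$. Hence $L_rN_r=L$, and

$$\big(L_r+r^{-1}(I-L_r)\big)N_r=I .$$

Both $\Delta_r$ and $1/\Delta_r$ are therefore separated. By unique factorization, $\Delta_r$ is a function of $\alpha$ times a function of $\beta$. So for all $\alpha,\alpha',\beta,\beta'\in\Omega$, the polynomial

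$$X(r)=\Delta_r(\alpha,\beta')\,\Delta_r(\alpha',\beta)-\Delta_r(\alpha,\beta)\,\Delta_r(\alpha',\beta')$$

vanishes on $R(S)$.

Suppose first that $\delta\not\equiv0$. A nonzero polynomial cannot vanish at all purely imaginary arguments, so there are purely imaginary $\alpha,\alpha'$ with $\delta(\alpha,-\alpha')\,\delta(\alpha',-\alpha)\ne0$. Take $\beta=-\alpha$ and $\beta'=-\alpha'$. The test problems $(\alpha,\beta)$ and $(\alpha',\beta')$ have no solution. For them $G$ has no fixed point, and hence $\delta=0$.

The second product in $X$ thus has degree at most $2d-2$, while the first has degree exactly $2d$. It follows that $X$ has degree $2d$, and that its roots have the same sum as those of the first product. This sum has nonpositive real part, so at most $2d-1$ roots of $X$ are positive.

Suppose instead that $\delta\equiv0$. Then every $X$ has degree at most $2d-2$, and it suffices to show that some $X$ is nonzero. Otherwise, for every $r>0$,

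$$\Delta_r(\alpha,\beta)=\Delta_r(\alpha,1)\,\Delta_r(1,\beta)/\Delta_r(1,1).$$

Since $\Delta_r$ has no zero on $\Omega^2$, its reciprocal would be separated. So would be the entries of $J_{r,S}0=rN_r^{-1}G0$, and therefore $\phi_r$. Then $R'=(0,\infty)$, contradicting Lemma 4. ■

Propositions 2 through 6 combine to give our principal result.

**Proposition 7.** Let $R\subset(0,\infty)$ be nonempty.

(a) There is a splitting operator with $R(S)=R$ if and only if $\sum_{r\in R}r<\infty$.

(b) If $R$ has $m<\infty$ elements, the least possible dimension of $E$ is $\lfloor m/2\rfloor+1$. If $R$ is infinite, $E$ must be infinite-dimensional.

Both statements remain true if one asks only that $R(S)\supseteq R$, or if one demands a frugal procedure for every $r\in R$.

In particular, no splitting operator decomposes on an interval of stepsizes, or along a sequence $r_k\to\infty$. Among the sequences bounded away from zero, as in Lemma 1(c), those along which some splitting operator decomposes are exactly those that take finitely many values.

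## 7. *Varying the Resolvent Parameters*

In Proposition 3, all stepsizes share the same resolvents of $A$ and $B$. We now determine how these may depend on the stepsize in frugal procedures.

**Proposition 8.** Let $r_1,\dots,r_m>0$ be distinct, and let $\lambda_j,\mu_j>0$. The following are equivalent.

(i) There is a splitting operator for which each $J_{r_j,S}$ is computed by a frugal procedure calling $J_{\lambda_j,B}$ and $J_{\mu_j,A}$, in either order.

(ii) The matrices $\Big[\dfrac{\lambda_i+\lambda_j}{r_i+r_j}\Big]$ and $\Big[\dfrac{\mu_i+\mu_j}{r_i+r_j}\Big]$ are positive definite.

When they hold, $S$ may be taken of the form (2) with $\dim E=2m$, and with the two calls made in parallel.

*Proof.* Assume (ii), and set

$$Y_j=\begin{pmatrix}1/\mu_j&-1\\1&\lambda_j\end{pmatrix}.$$

The block matrix $[(Y_i^{\mathsf T}+Y_j)/(r_i+r_j)]$ is congruent to the direct sum of the matrices in (ii), so it is positive definite. Hence there are a space $E$ of dimension $2m$ and linear maps $X_j:\mathbb R^2\to E$, whose columns together form a basis, with

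$$X_i^*X_j=(Y_i^{\mathsf T}+Y_j)/(r_i+r_j).$$

Define $U=(p\ \ q):\mathbb R^2\to E$ by $U^*X_j=Y_j$, and define $C$ by $CX_j=U-r_jX_j$. Then

$$X_i^*(C+C^*)X_j=Y_i^{\mathsf T}+Y_j-(r_i+r_j)X_i^*X_j=0,$$

so $C$ is skew. Moreover, $U^*(r_jI+C)^{-1}U=Y_j$. This says that $f(r_j)=1$, $g(r_j)=-1$, $\lambda(r_j)=\lambda_j$ and $\mu(r_j)=\mu_j$. Proposition 2 gives (i), and the two equations (4) are uncoupled.

Now assume (i). We proceed in four steps, taking $\mathcal H=\mathbb R$ except where indicated.

*Step 1: the procedures share one linear relation.* Suppose procedure $j$ calls $B$ first; the other order is symmetric. Let $\mathcal N_j$ be the linear space of all $(z,w,u,b,v,a)\in E^2\times\mathbb R^4$ that satisfy, with $\zeta=z+r_jw$ and the coefficients of procedure $j$,

$$u+\lambda_jb=\ell_1^*\zeta,\qquad v+\mu_ja=\ell_2^*\zeta+t_{21}u,\qquad z=F\zeta+e_1u+e_2v.\tag{5}$$

Thus $(z,w)\in S$ if and only if it extends to an element of $\mathcal N_j$ with $(u,b)\in B$ and $(v,a)\in A$.

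The operator $S$ has a zero when $A=B=0$, but none when just one of them is replaced by the constant $1$. So $S$ depends on both operators, whence $e_2\ne0$ and $(e_1,t_{21})\ne0$.

Take an element of another space $\mathcal N_i$, and let $Bx=b+\beta(x-u)$ and $Ax=a+\alpha(x-v)$, with $\alpha,\beta\ge0$. Then $(z,w)\in S$, so procedure $j$ returns $z$ on the input $z+r_jw$. Let $\xi,\eta$ be the right sides minus the left sides of the first two equations in (5). The calls return $u',v'$ with

$$u'-u=\frac{\xi}{1+\lambda_j\beta},\qquad v'-v=\frac{\eta+t_{21}(u'-u)}{1+\mu_j\alpha}.$$

Since $e_1u'+e_2v'$ does not depend on $(\alpha,\beta)$, we get $e_1\xi=e_2\eta=e_2t_{21}\xi=0$. Hence $\xi=\eta=0$, and the element lies in $\mathcal N_j$. All the $\mathcal N_j$ are therefore one space $\mathcal N$.

*Step 2: elements with $w=0$.* This step follows the arguments of [18] and [1]. Given such an element, the constant operators $A\equiv a$, $B\equiv b$ give $S$ a zero, so $a+b=0$. Likewise $A=\{v\}\times\mathbb R$, $B=\{u\}\times\mathbb R$ show that $u=v$.

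Every pair $(u,b)$ occurs in such an element. Indeed, for $Bx=b+x-u$ and $Ax=-b+x-u$, the operator $S$ has a zero, and the two identities just proved force its associated pair to be $(u,b)$. So $\mathcal N$ contains elements

$$\nu_p=(p,0,1,0,1,0),\qquad \nu_q=(q,0,0,1,0,-1)$$

for some $p,q\in E$.

*Step 3: there is $\tau>0$ such that, on $\mathcal N$,*

$$\langle p,w\rangle=\tau(a+b),\qquad\langle q,w\rangle=\tau(u-v),\qquad\langle z,w\rangle\ge\tau(ub+va).\tag{6}$$

First suppose that $\nu\in\mathcal N$ has $ub+va\ge0$. In $\mathcal H=\mathbb R^2$, use $\nu$ for the first coordinates and $\nu_p-ub\,\nu_q$ for the second. The resulting vectors satisfy $\langle\mathbf u,\mathbf b\rangle=0$ and $\langle\mathbf v,\mathbf a\rangle=ub+va\ge0$. There are thus maximal monotone operators $B$ and $A$ containing $(\mathbf u,\mathbf b)$ and $(\mathbf v,\mathbf a)$ respectively, and both containing $(0,0)$. Then $S$ contains $(\mathbf z,\mathbf w)$ and $(0,0)$, so $\langle z,w\rangle=\langle\mathbf z,\mathbf w\rangle\ge0$.

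For arbitrary $\nu\in\mathcal N$, put

$$\varphi=(a+b,\ u-v),\qquad \psi=(\langle p,w\rangle,\ \langle q,w\rangle),\qquad z_0=z-pv-qb.$$

Applying the preceding paragraph to $\nu+(s_1-v)\nu_p+(s_2-b)\nu_q$ shows that, for $s\in\mathbb R^2$,

$$s\cdot\varphi\ge0\quad\Longrightarrow\quad\langle z_0,w\rangle+s\cdot\psi\ge0 .$$

Hence $\langle z_0,w\rangle\ge0$, and $\psi$ is a nonnegative multiple of $\varphi$. Both are linear in $\nu$, so $\psi$ factors through $\varphi$ by a linear map for which every nonzero vector is an eigenvector. Thus $\psi=\tau\varphi$ for a single $\tau\ge0$, and (6) follows from $\langle z,w\rangle=\langle z_0,w\rangle+(v,b)\cdot\psi$.

Finally, taking $\zeta=0$, $u=0$, $v=1$ in (5) gives an element with $\langle z,w\rangle=-\|e_2\|^2/r_j<0$. So $\tau\ne0$.

*Step 4: positive definiteness.* In either order of calls, the input $\zeta=0$ to procedure $j$ yields an element

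$$\nu_j=(-r_jw_j,\ w_j,\ -\lambda_j,\ 1,\ v_j,\ v_j)\in\mathcal N .$$

Here $v_j=-t_{21}\lambda_j/(1+\mu_j)$ if $B$ is called first, and $v_j=0$ otherwise. Put

$$\Theta_{ij}=\tau(\lambda_i+\lambda_j)-(r_i+r_j)\langle w_i,w_j\rangle.$$

Applying (6) to $\sum c_j\nu_j$ gives $c^{\mathsf T}\Theta c\ge2\tau(\sum c_jv_j)^2$ for every $c\in\mathbb R^m$. With $c(t)=(c_je^{-r_jt})_j$, we have

$$\tau\sum_{i,j}\frac{\lambda_i+\lambda_j}{r_i+r_j}c_ic_j=\Big\|\sum c_jw_j\Big\|^2+\int_0^\infty c(t)^{\mathsf T}\Theta c(t)\,dt\ \ge\ 0 .$$

Suppose equality holds. Then $\sum c_jw_j=0$ and $\Theta c(t)\equiv0$. The exponentials are independent, so column $j$ of $\Theta$ vanishes whenever $c_j\ne0$. For such $j$, also $v_j=0$.

Let $c'$ be supported in the support of $c$, with $\sum c_j'w_j=0$. The equalities in (6) give $\sum c'_j=\sum c'_j\lambda_j=0$. Therefore

$$0=(\Theta c')_i=-\Big\langle w_i,\sum_j r_jc'_jw_j\Big\rangle\quad\text{for all } i,$$

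and so $\sum r_jc_j'w_j=0$. Starting from $c$ and repeating, we obtain $\sum c_jr_j^k=0$ for all $k\ge0$. Since the $r_j$ are distinct, $c=0$. The first matrix in (ii) is thus positive definite, and exchanging $A$ and $B$ gives the second. ■

**Corollary 1.** For $m\ge2$ distinct stepsizes, the choice $\lambda_j=\mu_j=r_j^{\,\rho}$ is possible in Proposition 8 if and only if $|\rho|<1$.

*Proof.* These matrices are of the type studied by Kwong [11]; we include the short verification. The matrices for $\rho$ and $-\rho$ are diagonally congruent. For $\rho=0$ we have twice the positive definite Cauchy matrix $[1/(r_i+r_j)]$. For $0<\rho<1$, $r^{-\rho}$ is a positive constant times $\int_0^\infty t^{-\rho}(r+t)^{-1}dt$, and

$$\frac{(r_i+t)^{-1}+(r_j+t)^{-1}}{r_i+r_j}=\frac{1+2t/(r_i+r_j)}{(r_i+t)(r_j+t)}$$

defines a positive definite matrix for each $t>0$. For $|\rho|\ge1$, the leading $2\times2$ minor has the sign of $\cosh s-\cosh\rho s\le0$, where $s=\tfrac12\log(r_1/r_2)$. ■

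## 8. *The Resulting Algorithms*

Since $S$ and its inner product stay fixed, the usual proximal point theory applies. The estimate below comes from the argument of Brézis and Lions [6], and the last part of the proof adapts that of Svaiter [20].

**Proposition 9.** Let $S$ be as in Proposition 2, and suppose $A+B$ has a zero. Take any $r_k\in R(S)$ with $\inf r_k>0$. Let $z^{k+1}=J_{r_k,S}z^k$, and let $(u^k,b^k)\in B$ and $(v^k,a^k)\in A$ be the pairs found from (4) in this step. Then $\{u^k\}$ and $\{v^k\}$ converge weakly to the same zero of $A+B$, and

$$\max\Big\{\frac{\|u^k-v^k\|}{\|q\|},\ \frac{\|a^k+b^k\|}{\|p\|}\Big\}\le\frac{\operatorname{dist}(z^0,\operatorname{zer}S)}{(r_0^2+\dots+r_k^2)^{1/2}} .$$

*Proof.* Put $w^k=(z^k-z^{k+1})/r_k\in Sz^{k+1}$. Monotonicity gives $\langle w^{k+1},w^k-w^{k+1}\rangle\ge0$, so $\|w^k\|$ is nonincreasing. For every zero $z$ it also gives

$$\|z^{k+1}-z\|^2+r_k^2\|w^k\|^2\le\|z^k-z\|^2.$$

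Summing, and using the constraints in (2), proves the estimate.

By Lemma 1(c), $z^k$ converges weakly to a zero $\bar z$. By Proposition 5, only finitely many procedures are used. Their calls are Lipschitz functions of the input, so the pairs are bounded. Any weak cluster point of $(u^k,b^k,v^k,a^k)$ has the form $(u,b,u,-b)$, and

$$\langle u^k,b^k\rangle+\langle v^k,a^k\rangle=\langle u^k-v^k,b^k\rangle+\langle v^k,a^k+b^k\rangle\to0=\langle u,b\rangle+\langle u,-b\rangle .$$

We may therefore pass to the limit in the monotonicity inequality for the product of $B$ and $A$ on $\mathcal H^2$. That product is maximal, so $b\in Bu$ and $-b\in Au$. Taking limits in $z^{k+1}=pv^k+qb^k+Cw^k$ gives $\bar z=pu+qb$. Hence $u=\Pi\bar z$, with the readout of Proposition 2, and $u$ does not depend on the cluster point. ■

**Corollary 2.** For every nonempty finite $\Lambda\subset(0,\infty)$, there is a splitting operator with $\dim E=2|\Lambda|$ such that, for each $\lambda\in\Lambda$, $J_{\lambda^2,S}$ is computed by parallel calls to $J_{\lambda,A}$ and $J_{\lambda,B}$. If $A+B$ has a zero, the conclusions of Proposition 9 hold with $r_k=\lambda_k^2$ for every sequence $\{\lambda_k\}$ in $\Lambda$.

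*Proof.* Apply Proposition 8 with $r=\lambda^2$. Condition (ii) is trivial if $|\Lambda|=1$, and otherwise follows from Corollary 1 with $\rho=\frac12$. ■

The sequence $\{\lambda_k\}$ may be chosen adaptively and need not converge. The method uses the same resolvents as the Lions-Mercier algorithm, but it stores more vectors and is a different recursion from those of [14] and [2]. We make no claim that it is faster.

## 9. *Conclusion*

The single stepsize in [8] is forced by the use of one copy of the underlying space. In the linear model of computation, each further copy permits exactly two more stepsizes, and infinitely many copies permit exactly the summable sets. Extra resolvent calls do not improve either limit.

Our impossibility proofs rely on the linearity of the procedures, and we do not know what survives when their coefficients may depend on the iterates. It would also be of interest to find the analogue of the bound $2d-1$ for sums of three or more operators.
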